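# The Complexity of Privacy Budgeting for Hierarchical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of dividing a privacy budget among the levels of a tree so that the noisy counts, after least-squares post-processing, have the smallest error. Dawson et al. introduced this problem for the Attribution Reporting API and gave a greedy heuristic for it. We determine its complexity. In particular, we show that (i) a $(1+\eta)$-optimal split for an $n$-node tree of any depth can be found in time $2^{O(1/\eta^2)}n^{1+o(1)}$, (ii) finding a $(1+1/n)$-optimal split is NP-hard, and (iii) the greedy heuristic can lose a factor linear in the depth, however many phases it uses. In contrast, the problem with a separate budget for every node has a fully polynomial-time approximation scheme.

**Keywords:** hierarchical aggregation, differential privacy, privacy budgeting, approximation schemes

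## 1. Introduction

The Attribution Reporting API was designed to let advertisers count conversions without following users across sites. It caps the total contribution of each impression and adds Laplace-type noise to every reported sum. When the sums form a hierarchy (e.g., campaign, then location, then day), the cap has to be shared among the levels. Dawson et al. [1] gave a linear-time algorithm for the best linear unbiased estimates of such counts on an arbitrary tree, extending [2, 3]. They then chose the shares greedily, aiming to minimize the error that remains after this post-processing.

We ask how well the shares can be chosen in polynomial time. Post-processing makes the problem non-convex, and it couples the levels in two ways:

- Levels can be *substitutes*. If the root has a single child, both nodes measure the same count, and an equal split gives twice the variance of funding only one of them.
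- Levels can be *complements*. A count can be recovered as its parent's count minus its sibling's, and this may pay off only if two different levels are both funded.

Earlier optimality results concern other objectives. When the estimator is fixed in advance, budgeting is a convex problem, typically solved by a cube-root rule [3, 4, 5, 6]. Ko et al. [7] obtain a convex program that accounts for clipping at zero, but consistency is not part of their objective. Lebeda et al. [8] find the optimal allocation for Gaussian noise and maximum variance on complete trees. For Laplace noise followed by least squares, the methods closest to ours are the greedy heuristics of [1] (per level) and of Li et al. [9] (per node). To our knowledge, neither an approximation scheme nor a hardness result was known for the counts of a given tree.

In this work, we give an almost-linear-time approximation scheme for the per-level problem (Section 4). We show that it cannot be made fully polynomial unless P = NP, and that the worst-case ratio of the greedy heuristic is, up to a constant, no better than that of the equal split (Section 5). All three results hold for the error measure of [1] itself. We then show that per-node budgeting, despite having more parameters, is easier to approximate (Section 6).

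Section 2 recalls the noise model and Section 3 defines the problem. We list open questions in Section 7. Full proofs are in the appendices.

## 2. Preliminaries

### 2.1 Summary Reports

Let $T$ be a rooted tree with $n$ nodes and levels $L_0,\dots,L_d$, and let $\ell(v)$ be the level of node $v$. Each level conditions on one more attribute, so all leaves lie in $L_d$. A vector $(h_v)_{v\in T}$ is *consistent* if its value at each internal node is the sum of its values at the children.

For $x\in\mathbb R_{\ge0}^{d+1}$, we write $|x|=\sum_i x_i$, $x^2=(x_i^2)_i$, and $x[i,j]=\sum_{i\le t\le j}x_t$. The $i$th unit vector is $e_i$. A *split* is a vector $x$ with $|x|=1$.

Under a split $x$, a conversion contributes $2^{16}x_i$ to its key at level $i$. The API adds independent discrete Laplace noise of a fixed scale to every key, so its $\varepsilon$-DP guarantee does not depend on $x$ [1, Section 2.2]. After rescaling, each count in $L_i$ is measured without bias and with variance $\sigma^2/x_i^2$, where $\sigma^2\approx2/\varepsilon^2$. A level with $x_i=0$ is not measured. We ignore the rounding of contributions to integers. (Appendix B of [1] instead uses discrete Laplace noise of scale $1/(\varepsilon x_i)$. The two variances agree to leading order for small $\varepsilon$.)

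### 2.2 Post-processing and Electrical Networks

Let $\sigma^2V_v(x)\in(0,\infty]$ be the variance of the best linear unbiased estimator (BLUE) of the count at $v$. We use the classical correspondence between least squares and resistor networks (see, e.g., [10, 11]).

Given $p\in\mathbb R_{\ge0}^{d+1}$, replace each node $u$ by a wire of resistance $p_{\ell(u)}$, and join its lower end to the upper ends of its children. Ground the upper end of the root and the lower ends of the leaves. Let $R_v^\downarrow$ and $R_v^\uparrow$ be the effective resistances to ground from the lower and upper ends of wire $v$, once that wire is removed. Define
$$P_v(p):=\min\Big\{\sum_u p_{\ell(u)}h_u^2 \;:\; h\text{ consistent},\ h_v=1\Big\}.$$

**Lemma 1.** *The following hold:*

- *(a) $V_v(x)=1/P_v(x^2)$ and $P_v(p)=p_{\ell(v)}+R_v^\downarrow+R_v^\uparrow$.*
- *(b) $P_v$ is nondecreasing, homogeneous of degree one, and superadditive. Moreover, $P_v(p)\le|p|$ and $|P_v(p)-P_v(p')|\le2\|p-p'\|_1$.*
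- *(c) If $u\in L_i$ has at least $k$ descendants in $L_j$, where $j>i$, then $R_u^\downarrow\le p[i+1,j-1]+|p|/k$.*

As in [1], two passes of the series and parallel rules compute all the values $P_v(p)$ in time $O(n)$. Running times count arithmetic operations, on rationals of polynomial length.

## 3. Optimization Problem

The input consists of $T$, a threshold $\tau>0$, and a *prior*, which is a consistent vector $c$ of nonnegative counts. The prior is public or already privatized, so optimizing against it has no privacy cost.

**Definition 2 (Tree Error [1]).** Let
$$w_v:=\frac1{|L_{\ell(v)}|\cdot\max(\tau,c_v)^2},\qquad F(x):=\sum_vw_vV_v(x).$$
The *tree error* of a split $x$ is $\mathrm{RMSRE}_\tau(T)=\sigma\sqrt{F(x)/(d+1)}$. A split is *$\alpha$-optimal* if its tree error is at most $\alpha$ times the minimum.

Write $\mathrm{OPT}=\min_{|x|=1}F(x)$ and $W=\sum_vw_v$. By Lemma 1, $F$ is nonincreasing, $F(tx)=F(x)/t^2$, and
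$$\mathrm{OPT}\ge W.\tag{1}$$
The equal split dominates $x/(d+1)$ for every split $x$, so it is always $(d+1)$-optimal.

## 4. Privacy Budgeting Algorithms

Searching a grid of splits takes time exponential in $d$. Our main result removes this dependence.

**Theorem 3 (Approximation Scheme).** *For every $\eta\in(0,1/5]$, a $(1+\eta)$-optimal split can be computed deterministically in time*
$$n\cdot2^{O(\eta^{-1}\log^3(\eta^{-1}\log n))}\;\le\;2^{O(1/\eta^2)}\,n^{1+o(1)}.$$

The algorithm has two parts. The first is a dynamic program whose running time is quasi-polynomial in the number of candidate levels. The second finds a short list of candidates.

### 4.1 Dynamic Programming Over Levels

The variance at a node depends on the budget of every level. However, only the cumulative sums of $p=x^2$, taken outward from the node's own level, need to be known accurately. This holds whatever the shape of the tree.

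**Lemma 4 (Stability).** *Let $v\in L_\ell$ and $\delta\in(0,1/5]$, and put $Q_i=p[0,i]$ and $Q_i'=p'[0,i]$. If $|Q_i'-Q_i|\le\delta|Q_i-Q_\ell|$ for all $i$, then $P_v(p)$ and $P_v(p')$ are within a factor $1+5\delta$ of each other.*

A sweep over the levels can therefore carry a logarithmic-size sketch of $p$ that is fine near the current level and coarse far from it. The sketch is in the spirit of exponential histograms [12] and of the rounded profiles used for unsplittable flow [13]. Let $\mathcal X(H,U)$ be the set of nonzero vectors of nonnegative integers that are supported on the set of levels $H$ and sum to at most $U$.

**Lemma 5 (Dynamic Program).** *For arbitrary positive weights $w_v$, any $U\ge2$, and any $\delta\in(0,1/5]$, one can minimize $F$ over $\mathcal X(H,U)$ to within a factor $(1+5\delta)^2$ in time $n\,(|H|+1)^{O(\delta^{-1}\log U)}$.*

Multiplying an optimal split by $(d+1)/\eta$ and rounding up gives an integer vector of sum at most $(1+\eta)(d+1)/\eta$. Hence we obtain the following.

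**Corollary 6.** *For arbitrary positive weights $w_v$, a $(1+\eta)$-optimal split can be computed in time $n\,(d+2)^{O(\eta^{-1}\log((d+1)/\eta))}$.*

### 4.2 Selecting Candidate Levels

The depth can be polynomial in $n$, so Corollary 6 does not give polynomial time. We shrink $U$ and $H$ using two more lemmas. The first uses the particular form of the weights in Definition 2.

**Lemma 7 (Fallback Split).** *In time $n\,(\eta^{-1}\log n)^{O(1)}$, one can find a split $z$ and a number $\Lambda\ge1$ such that $\Lambda$ and $|\mathrm{supp}(z)|$ are at most $(\eta^{-1}\log n)^{O(1)}$, and*
$$\sum_{v:\,V_v(z)>\Lambda}w_vV_v(z)\le\eta^3W.$$

The second says that each node is sensitive to only a few boundaries between levels. These boundaries can be listed before the split is known.

**Lemma 8 (Locality).** *Let $\theta\in(0,1/2]$. Each node $v$ has a set $B_v$ of $2^{O(\log^2(1/\theta))}$ levels with the following property. If $|p|,|p'|\le1$ and $p[0,i]=p'[0,i]$ for all $i\in B_v$, then $|P_v(p)-P_v(p')|\le2\theta$. All these sets can be computed in time $n\,2^{O(\log^2(1/\theta))}$.*

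Given nonnegative masses on the levels, *marking at threshold $M$* means scanning the levels in order and marking one whenever the mass accumulated since the previous mark reaches $M$. The number of marks is at most the total mass divided by $M$. Every interval of levels without a mark has mass less than $M$.

> **Algorithm 1: BudgetLevels**
>
> **Input:** Tree $T$, weights $(w_v)$ from Definition 2, accuracy $\eta$.
> **Output:** A split.
>
> 1. Compute $z$ and $\Lambda$ by Lemma 7.
> 2. Set $\theta\gets\eta^2/(6\Lambda)$ and compute the sets $B_v$ by Lemma 8.
> 3. Give level $i$ the mass $\sum_{v:\,i\in B_v}w_v$, and mark at threshold $\theta\eta^3W/\Lambda$. Also mark level $d$.
> 4. Let $H$ consist of the marked levels and $\mathrm{supp}(z)$.
> 5. Set $S\gets1/\theta+|\mathrm{supp}(z)|$ and $U\gets\lfloor(1+2\eta)S/\eta\rfloor$.
> 6. Compute $x^*\in\mathcal X(H,U)$ by Lemma 5 with $\delta=\eta$, and **return** $x^*/|x^*|$.

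The analysis moves the budget of an optimal split to marked levels. Few nodes notice the move, and adding $\eta z$ protects those that do. The proofs are in Appendix A.

## 5. Lower Bounds

### 5.1 Hardness

The dependence on $1/\eta$ in Theorem 3 cannot be made polynomial unless P = NP.

**Theorem 9 (Hardness).** *Computing a $(1+1/n)$-optimal split is NP-hard, even when $\tau=1$ and every leaf count is $0$ or $n^2$.*

The reduction is from Max-Cut. Each vertex gets three consecutive levels, whose budgets are forced close to $(3,0,4)$ or $(0,5,0)$ in suitable units. Since $3^2+4^2=5^2$, a path in the tree that spans all three levels cannot tell these choices apart. A path that starts inside one triple and ends inside another therefore depends on just two vertices, and it can encode an edge. The proof is in Appendix B.

### 5.2 Greedy Budgeting

The greedy algorithm of [1] starts with a tiny amount, proportional to a parameter $\gamma$, on each level. It then hands out the rest in $k$ equal units, each to the level that reduces the tree error the most.

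**Theorem 10 (Greedy Lower Bound).** *For every $d\ge5$, there is an instance of depth $d$ with the following property. For every $k\ge1$ and all sufficiently small $\gamma$, the greedy split is not $\frac{d-4}{5}$-optimal.*

The instance has $d^{O(d)}$ nodes, and its levels $1$ and $d-1$ are complements. Neither is worth a unit alone, so every unit goes to the leaves. The proof is in Appendix C.

## 6. Privacy Budgeting Over Tree Nodes

The contribution cap also permits a separate budget $x_v$ for each node, provided that the budgets sum to at most $1$ along every root-to-leaf path. Dawson et al. [1] mention this variant as a future direction. It is the query scaling problem of [9] with the weighted node counts as the workload.

**Theorem 11 (Per-Node Budgeting).** *For arbitrary positive weights $w_v$, a $(1+\eta)$-optimal per-node allocation can be computed in time $\mathrm{poly}(n,1/\eta)$.*

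The hardness in Theorem 9 thus comes from requiring different branches to share their budgets. Without that requirement, a subtree interacts with the rest of the tree through four numbers, and the standard technique of trimming the state space [14] applies. The proof is in Appendix D.

## 7. Conclusion and Future Directions

We showed that per-level budgeting with least-squares post-processing has an almost-linear-time approximation scheme but, unless P = NP, no fully polynomial one. Our results are worst-case and asymptotic, and we have not run experiments. For trees as shallow as those evaluated in [1], a grid search is the practical way to obtain a guarantee.

Several questions remain. Lemma 7 uses the level-averaged weights of Definition 2, and we do not know whether arbitrary weights admit a polynomial-time scheme. It would be useful to have a constant-factor algorithm as simple as the greedy one. Finally, we do not know whether exact per-node budgeting is NP-hard.

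## A. Proof of the Approximation Scheme

We prove the lemmas in order and then deduce Theorem 3.

### A.1 Proof of Lemma 1

Write the count at $u$ as $a_u^\top y$, where $y$ is the vector of leaf counts, and let $M=\sum_ux_{\ell(u)}^2a_ua_u^\top$. By the Gauss–Markov theorem, $V_v(x)=a_v^\top M^+a_v$ if $a_v$ is in the range of $M$, and $V_v(x)=\infty$ otherwise. In both cases,
$$1/V_v(x)=\min\{y^\top My:a_v^\top y=1\}=P_v(x^2).$$
A consistent $h$ is a flow on the wires, oriented downward, that is conserved at every ungrounded junction. Thomson's principle states that effective resistance is the least energy of a unit flow [10]. This gives (a). Sending flow $1/k$ to ground through each of $k$ descendants gives (c).

The first three properties in (b) hold because $P_v$ is a minimum of linear functions with nonnegative coefficients. A unit flow along one root-to-leaf path through $v$ gives $P_v(p)\le|p|$.

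For the last property, we record the signs of a minimizer. Let $\ell=\ell(v)$, and let $g_i$ be the value of $h$ at the ancestor of $v$ in $L_i$.

> $(\star)$ Some minimizer has $0\le g_0\le\dots\le g_\ell=1$, is nonnegative on the descendants of $v$, and is nonpositive on all remaining nodes.

For $p>0$, this holds because the minimizer is the electrical flow. That flow runs away from wire $v$ on its lower side and toward it on its upper side. For general $p$, take a limit point of the minimizers for $p+t\mathbf 1$ as $t\to0$.

By $(\star)$, the positive entries on each level sum to at most $1$, and all entries on that level sum to $g_0\ge0$. Hence $E_i:=\sum_{u\in L_i}h_u^2\le2$. Therefore $P_v(p')\le\sum_ip_i'E_i\le P_v(p)+2\|p-p'\|_1$. ∎

### A.2 Proof of Lemma 4

Take a minimizer $h$ for $p$ that satisfies $(\star)$, define $E_i$ as above, and put $E_{d+1}=0$.

For $i\ge\ell$, the children of any node in $L_i$ have a common sign, so $E_{i+1}\le E_i$. Thus
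$$\sum_{i\ge j}|E_i-E_{i+1}|=E_j\qquad\text{for }j>\ell.$$

For $i<\ell$, only the ancestor of $v$ can have children of mixed signs. One of its children has value $g_{i+1}$, and the others are nonpositive with sum $g_i-g_{i+1}$. So
$$E_{i+1}-E_i\le g_{i+1}^2+(g_{i+1}-g_i)^2-g_i^2\le2(g_{i+1}^2-g_i^2).$$
For $j\le\ell$, the increases of the sequence $E_0,\dots,E_j$ therefore total at most $2g_j^2\le2E_j$. Its decreases total no more than its increases, since $E_0=g_0^2\le E_j$. Thus
$$\sum_{i<j}|E_i-E_{i+1}|\le4E_j\qquad\text{for }j\le\ell.$$

Summation by parts now gives
$$
\begin{aligned}
P_v(p')-P_v(p)&\le\sum_i(Q_i'-Q_i)(E_i-E_{i+1})\le\delta\sum_i|Q_i-Q_\ell|\,|E_i-E_{i+1}|\\
&=\delta\sum_{j>\ell}p_j\sum_{i\ge j}|E_i-E_{i+1}|+\delta\sum_{j\le\ell}p_j\sum_{i<j}|E_i-E_{i+1}|\le4\delta P_v(p).
\end{aligned}
$$
The hypothesis implies $Q_\ell'=Q_\ell$, so it also holds with $p$ and $p'$ exchanged and with $\delta/(1-\delta)$ in place of $\delta$. Since $4\delta/(1-\delta)\le5\delta$, the lemma follows. ∎

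### A.3 Proof of Lemma 5

We try every value $q=|x^2|\le U^2$. View $p=x^2$ as tokens $1,\dots,q$, where token $s$ lies on the level $j$ with $Q_{j-1}<s\le Q_j$. Let $K=\lceil2/\delta\rceil+1$, and let $2^{\nu(s)}$ be the largest power of two dividing $s$. For $0\le t\le q$, define the *window*
$$N(t):=\{s\in[q]:|s-t|\le K2^{\nu(s)}\}.$$
It contains at most $K+1$ tokens for each value of $\nu$, so $|N(t)|=O(\delta^{-1}\log U)$.

**(Sketch)** Let $t=Q_\ell$. Move each token $s>t$ to the level of the largest window token in $(t,s]$. Move each token $s\le t$ to the level of the smallest window token in $[s,t]$. These exist, because tokens $t$ and $t+1$ belong to the window when they lie in $[q]$. The resulting vector $\tilde p$ depends only on $t$ and the levels of the window tokens.

Fix $i$ and let $r=|Q_i-t|$. Choose $j\ge0$ with $2^j\le\delta r+1<2^{j+1}$. Since $r+2^j\le K2^j$, every multiple of $2^j$ in $[q]$ within distance $2^j$ of $Q_i$ is in the window.

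- If $i\ge\ell$, then $\tilde p[0,i]$ is one less than the first window token after $Q_i$, or $q$ if there is none.
- If $i<\ell$, then $\tilde p[0,i]$ is the last window token that is at most $Q_i$, or $0$ if there is none.

In both cases $|\tilde p[0,i]-Q_i|\le2^j-1\le\delta r$. By Lemma 4, $P_v(\tilde p)$ is within a factor $1+5\delta$ of $P_v(p)$ for all $v\in L_\ell$.

**(Shortest Path)** Form a graph with layers $-1,0,\dots,d$. A vertex is a triple $(t,b,\lambda)$ with integers $0\le t\le q$ and $0\le b\le U$, and a labeling $\lambda:N(t)\to H$. We require $t=b=0$ in layer $-1$ and $t=q$ in layer $d$. There is an edge from $(t,b,\lambda)$ in layer $\ell-1$ to $(t',b',\lambda')$ in layer $\ell$ when:

- $x_\ell:=b'-b$ is nonnegative, is zero if $\ell\notin H$, and satisfies $t'-t=x_\ell^2$;
- $\lambda$ and $\lambda'$ agree on their common domain;
- each of $\lambda$ and $\lambda'$ assigns $\ell$ to the tokens of $(t,t']$ in its domain.

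A vertex in layer $\ell\ge0$ costs $\sum_{v\in L_\ell}w_v/P_v(\tilde p)$, where $\tilde p$ is built from $(t,\lambda)$ as above.

Each $x\in\mathcal X(H,U)$ with $|x^2|=q$ gives a path through all layers. Conversely, each such path defines an $x\in\mathcal X(H,U)$, and we claim that its labels are the true levels of the tokens. Suppose $s$ lies on level $j$ and belongs to the window of layer $\ell$. The set $\{t:s\in N(t)\}$ is an interval containing $s$. So $s$ belongs to the windows of all layers from $\ell$ to $j-1$ if $\ell<j$, and from $j$ to $\ell$ otherwise. Its label is constant on these layers, and the edge entering layer $j$ forces that label to be $j$.

The cost of every path is thus within a factor $1+5\delta$ of $F(x)$, and a cheapest path gives the claimed approximation. Each layer has $(|H|+1)^{O(\delta^{-1}\log U)}$ vertices. For each $(t,\lambda)$, one $O(n)$-time computation gives the costs in all layers. ∎

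### A.4 Proof of Lemma 7

Let $\omega_v=\max(\tau,c_v)^{-2}$ and $m_i=\sum_{v\in L_i}\omega_v$, so that $W=\sum_im_i/|L_i|$. Counts do not increase from parent to child. Hence $\omega$ does not decrease from parent to child, and $m_0\le\dots\le m_d$.

Put $\mu_i=\max(m_i,m_d/n^2)$, and group the levels by the value of $\lfloor\log_2(m_d/\mu_i)\rfloor$. This gives $s\le1+2\log_2n$ intervals. Call the deepest level of each group its *anchor*, and let $b(i)$ be the anchor of the group containing $i$. Then $m_{b(i)}\le2\mu_i$. Since $(d+1)m_d/n^2\le m_d/|L_d|\le W$, we get
$$\sum_i\frac{m_{b(i)}}{|L_i|}\le4W.\tag{2}$$

Set
$$\beta=\frac{\eta^3}{32s^2},\qquad D=s\Big(1+\frac2\beta\Big),\qquad J=\frac{32D^2}{\eta^3},\qquad\Lambda=4s^2J.$$
Call $v$ *small* if it has at most $J$ descendants in level $b(\ell(v))$, and *large* otherwise. Here a node counts as its own descendant.

Consider a group with anchor $b$. For $u\in L_b$, let $t(u)$ be the shallowest level of the group at which the ancestor of $u$ is small. Place mass $\omega_u$ on level $t(u)$, and mark the group at threshold $\beta m_b$. Let $H_0$ consist of all anchors, all marked levels, and the levels immediately above marked levels. Then $|H_0|\le D$. Let $z$ spread half of its budget equally over the anchors and half equally over $H_0$.

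For a small $v$, summing the measurements of its descendants on the anchor level shows that $V_v(z)\le4s^2J=\Lambda$.

Now let $v\in L_i$ be large. Put $b=b(i)$, and let $j\le b$ be the first level of $H_0$ with $j\ge i$. The interval $(i,j]$ has no mark, since the level above such a mark would contradict the choice of $j$. We estimate the count at $v$ by summing over its descendants in $L_j$. For a large descendant we use its own measurement, and for a small one we use the measurements of its descendants in $L_b$. Each large descendant has more than $J$ descendants in $L_b$, so
$$\omega_vV_v(z)\le\sum_{u\in L_b\text{ below }v}\omega_u\Big(\frac{4D^2}J+4s^2\cdot\mathbf 1\big[t(u)\in(i,j]\big]\Big).$$
Summed over the large nodes of $L_i$, this is at most $(4D^2/J+4s^2\beta)m_b=\eta^3m_b/4$. Dividing by $|L_i|$, summing over $i$, and applying (2) gives the required bound. The construction takes a constant number of passes over $T$. ∎

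### A.5 Proof of Lemma 8

Let $k=\lceil2/\theta\rceil$ and $r=\lceil\log_{3/2}(1/\theta)\rceil$. Remove wire $v$. We prune the network on each side of it in a way that does not depend on $p$.

For the analysis, take $p>0$ with $|p|\le1$, and inject a unit current at the exposed end on the side under consideration. Let $\phi(u)$ be the potential at the lower end of wire $u$. Potentials decrease away from the source, and no wire carries more than unit current. We will only ground junctions that have $\phi\le\theta$ for every such $p$.

**(Pruning a Subtree)** Let $u_0$ be either $v$ or a node that is neither an ancestor nor a descendant of $v$. Current flows downward below $u_0$, so $\phi(u)\le R_u^\downarrow\le1$ throughout its subtree. To *cut* at $u$ means to ground its lower end and delete its proper descendants.

We define generations $0,\dots,r$, starting from $\{u_0\}$. A node $u$ of generation $j<r$ is treated as follows.

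- If $u$ has fewer than $k$ leaves below it, keep its whole subtree.
- Otherwise, let $e$ be the last level at which $u$ has fewer than $k$ descendants. Cut at those descendants in $L_e$ that have at least $k$ children. The other descendants in $L_e$ have fewer than $k^2$ children in total, and these children join generation $j+1$.

Finally, cut at every node of generation $r$. The pruned subtree has $k^{O(r)}$ ends and branch points.

A node with at least $k$ children has $\phi\le1/k\le\theta$ by Lemma 1(c). Next, consider a line of descent $u_0,\dots,u_r$ through the generations, and write $\phi_j=\phi(u_j)$ and $R_j=R^\downarrow_{u_j}$. Suppose that $\phi_r>\theta$. Then $R_j\ge\phi_j>2/k$ for all $j$.

Let $\Delta_j$ be the resistance of the path between the lower ends of $u_j$ and $u_{j+1}$. Lemma 1(c) gives $R_j\le\Delta_j+1/k$, so $\Delta_j\ge R_j/2$. Every wire on this path carries current at least $\phi_{j+1}/R_{j+1}$. Using the AM–GM inequality in the form $1+t/2\ge\frac32t^{1/3}$, we obtain
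$$\phi_j\ge\phi_{j+1}\Big(1+\frac{R_j}{2R_{j+1}}\Big)\ge\frac32\,\phi_{j+1}\Big(\frac{R_j}{R_{j+1}}\Big)^{1/3}.$$
So $\phi_j/R_j^{1/3}$ starts at a value of at most $1$ and is multiplied by at most $2/3$ in each step. This gives $\phi_r\le(2/3)^r\le\theta$, a contradiction. Hence $\phi\le\theta$ at every cut.

**(The Two Sides)** On the lower side, we prune the subtree of $v$.

On the upper side, walk from the parent of $v$ toward the root. Call the children that leave this path *side nodes*. Stop at the first ancestor $a$ at which the number of side nodes met, including those of $a$, is at least $k$. Each of these side nodes offers resistance at most $1$ to ground, so it draws current at least $\phi(a)$. Hence $\phi(a)\le1/k$. Ground the lower end of $a$ and delete everything beyond it, including the side nodes of $a$. If there is no such $a$, keep the whole path. In either case fewer than $k$ side nodes remain, and we prune each of their subtrees.

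**(The Set $B_v$)** On either side, let $\hat\phi$ be the potential in the pruned network. The difference $\phi-\hat\phi$ is harmonic at all ungrounded junctions, including the source, and it lies in $[0,\theta]$ at the grounded ones. By the maximum principle, it lies in $[0,\theta]$ at the source. The pruned analogue $\hat P_v$ of $p_{\ell(v)}+R_v^\downarrow+R_v^\uparrow$ therefore satisfies
$$\hat P_v(p)\le P_v(p)\le\hat P_v(p)+2\theta.$$
By continuity, this also holds when $p$ has zero entries.

Let $B_v$ consist of $\ell(v)$, of $\ell(v)-1$ if it is nonnegative, and of the levels of the nodes whose lower ends are grounded or are branch points of the pruned network. Each unbranched stretch has resistance $p[0,j]-p[0,i]$ for some $i,j\in B_v\cup\{-1\}$. The hypothesis of the lemma thus gives $\hat P_v(p)=\hat P_v(p')$, and the bound follows.

We have $|B_v|\le k^{O(r)}=2^{O(\log^2(1/\theta))}$. With precomputed pointers that skip unbranched paths, $B_v$ can be listed in time $k^{O(r)}$. ∎

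### A.6 Proof of Theorem 3

Let $y$ be an optimal split. Round its entries down to multiples of $\theta$ to get $y'$. Then $y'$ has at most $1/\theta$ nonzero entries, and $\|y^2-y'^2\|_1\le2\theta$.

For each $i\in\mathrm{supp}(y')$, let $j(i)$ be the first level at or below $i$ that is marked in step 3 of Algorithm 1. Define
$$y''=\sum_iy_i'\,e_{j(i)},\qquad p''=\sum_iy_i'^2\,e_{j(i)},\qquad x=y''+\eta z.$$
Then $|x|\le1+\eta$ and $x^2\ge p''+\eta^2z^2$. By Lemma 1(b),
$$P_v(x^2)\ge P_v(p'')+\eta^2/V_v(z).\tag{3}$$

The prefix sums of $p''$ and $y'^2$ differ only on the intervals $[i,j(i)-1]$, and these contain no marks. Call $v$ *disturbed* if $B_v$ meets one of these intervals. There are at most $1/\theta$ intervals, so the disturbed nodes have total weight at most $\eta^3W/\Lambda$. We bound $F(x)$ in three parts.

- Nodes with $V_v(z)>\Lambda$ contribute at most $\eta^3W/\eta^2=\eta W$, by (3) and Lemma 7.
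- The other disturbed nodes contribute at most $(\eta^3W/\Lambda)(\Lambda/\eta^2)=\eta W$.
- Every remaining node has $P_v(p'')\ge P_v(y'^2)-2\theta\ge P_v(y^2)-6\theta$, by Lemmas 8 and 1(b). It also has $\eta^2/V_v(z)\ge6\theta$. So $V_v(x)\le V_v(y)$ by (3).

By (1), we conclude that $F(x)\le(1+2\eta)\mathrm{OPT}$.

The vector $x$ has at most $S$ nonzero entries, all in $H$. Hence $\lceil Sx/\eta\rceil\in\mathcal X(H,U)$, and the output satisfies
$$F(x^*/|x^*|)\le U^2F(x^*)\le U^2(1+5\eta)^2(\eta/S)^2F(x)\le(1+5\eta)^2(1+2\eta)^3\,\mathrm{OPT}.$$
Dividing $\eta$ by a constant gives the stated accuracy.

Finally, let $\xi=\log(\eta^{-1}\log n)$. Then $\log(1/\theta)$ and $\log U$ are $O(\xi)$. The total mass in step 3 is at most $2^{O(\xi^2)}W$, so $|H|\le2^{O(\xi^2)}$. By Lemma 5, the running time is $n\,2^{O(\xi^3/\eta)}$. The second bound follows from $\xi^3/\eta=O(\eta^{-2}+(\log\log n)^6)$. ∎

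## B. Proof of Hardness

We go through an auxiliary problem. A *term* is a triple $(I,f,w)$, where $I$ is an interval of levels within $\{2,\dots,d-1\}$, $f$ is a positive integer, and $w$ is a positive rational. Given a list of terms, write $p=x^2$ and $p(I)=\sum_{i\in I}p_i$, and define
$$\Psi(x):=2\sum_{i=2}^{d-1}x_i+\sum_{(I,f,w)}\frac w{f+p(I)}\qquad(x\ge0).$$
An instance has *size at most $M$* if $d$, the number of terms, and all values of $f$ and $w$ are at most $M$.

**Lemma 12.** *Given $M$ in unary and an instance of size at most $M$, it is NP-hard to compute $\min\Psi$ to within $1/M$.*

*Proof.* We reduce from unweighted Max-Cut [15] on the vertex set $\{1,\dots,g\}$. Let $d=3g+2$, and give the vertices consecutive blocks of three levels, starting at level $2$. Within each block, assign the values $a_i=3,5,4$ in this order. A *corner* is a vector with $x_i\in\{0,a_i\}$ for all $i$. Define
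$$s_i:=2-\frac{2a_i^2}{a_i^2+x_i^2},$$
which equals $x_i/a_i\in\{0,1\}$ at a corner.

**(Encoding Cuts)** We first build a function $\Gamma$ that is a sum of terms and a linear function of the $s_i$.

For each block $I$, include
$$A\Big(\frac{2500}{25+p(I)}+\sum_{i\in I}a_i^2s_i\Big),$$
where $A$ is chosen below. At a corner, this equals $A\big(75+(p(I)-25)^2/(25+p(I))\big)$. Its value is $75A$ if the block is $(3,0,4)$ or $(0,5,0)$. Otherwise $p(I)\in\{0,9,16,34,41,50\}$, and the value exceeds $76A$. Call a corner *valid* if every block has one of these two forms. Let $\chi_j$ be the variable $s_i$ of the first level in block $j$.

For each edge $\{j,k\}$ with $j<k$, let $I$ run from the middle level of block $j$ to the middle level of block $k$, and let $f=25(g-k+j)$. At a valid corner,
$$f+p(I)=R-9\chi_j-16\chi_k,\qquad R:=25(g+1).$$
On $\{0,1\}^2$, the reciprocal of this expression is a multilinear polynomial in $\chi_j,\chi_k$. The coefficient of $\chi_j\chi_k$ is
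$$\alpha=\frac1R-\frac1{R-9}-\frac1{R-16}+\frac1{R-25}=\int_0^9\!\!\int_0^{16}\frac{2\,ds\,dt}{(R-s-t)^3}\ge\frac{288}{R^3}.$$
Include the term $(I,f,2/\alpha)$. Also include the multiples of $\chi_j$ and $\chi_k$ that make the total, at valid corners, a constant plus
$$2\chi_j\chi_k-\chi_j-\chi_k=-\mathbf 1[\chi_j\ne\chi_k].$$

Choose $A=\mathrm{poly}(g)$ larger than the range of the sum of the edge contributions. Then the minimum $\Gamma^*$ of $\Gamma$ over all corners is attained at a valid corner. It equals a known constant minus the size of the maximum cut.

**(Forcing Corners)** For a small $\kappa>0$, consider
$$\sum_i\Big(2x_i+\frac{4a_i^3}{a_i^2+x_i^2}-4a_i\Big)+\kappa\Gamma(x)=\sum_i\frac{2x_i(x_i-a_i)^2}{a_i^2+x_i^2}+\kappa\Gamma(x).\tag{4}$$
Up to a known additive constant, the left side has the form $\Psi$. Indeed, the linear part of $\kappa\Gamma$ only perturbs the weights of the terms $(\{i\},a_i^2,4a_i^3)$. These weights remain positive when $\kappa$ is a small enough inverse polynomial in $g$.

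Let $\bar x$ be the corner nearest to $x$, and put $\delta_i=\min(1,|x_i-\bar x_i|)$. The $i$th summand on the right of (4) is at least $c\delta_i^2$ for an absolute constant $c>0$. Both $\Gamma$ and its partial derivatives are bounded by $\mathrm{poly}(g)$. Hence $|\Gamma(x)-\Gamma(\bar x)|\le K\sum_i\delta_i$ for some $K=\mathrm{poly}(g)$.

The minimum of (4) therefore lies between $\kappa\Gamma^*-3g\kappa^2K^2/(4c)$ and $\kappa\Gamma^*$. Choose an inverse polynomial $\kappa\le c/(10gK^2)$. Then an estimate of $\min\Psi$ to within $\kappa/10$ determines the maximum cut, so we may take $M=\mathrm{poly}(g)$. ∎

*Proof of Theorem 9.* Fix an instance of size at most $M$. Let $X$ be a sufficiently large polynomial in $M$. The notation $O^*(\cdot)$ hides polynomial factors in $M$ that do not depend on $X$.

**(The Tree)** For each term $(I,f,w)$ with $I=[i,j]$, attach $\lfloor Xw/|I|\rfloor$ copies of the following gadget to the root.

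- A path descends to level $i-1$, where its last node has $X^3+1$ children.
- Of these children, $X^3$ begin paths to level $d$. The remaining child begins the *stem*, a path occupying the levels of $I$.
- The last stem node has $N=\lceil X^2/f\rceil$ children. Each begins a *tail*, a path to level $d$.

Also attach one path to level $d-1$ whose last node has $X^4+1$ leaves. Call $X^4$ of these leaves *pins*. If the tree now has $n_0$ nodes, attach $Z=X^2n_0$ further paths from the root to level $d$. The final size $n$ is polynomial in $M$ and is at least $X^4$.

Call the stem nodes, tail nodes, and pins *active*. Give active leaves count $0$ and all other leaves count $n^2$, and set $\tau=1$.

Each active node has weight $(1\pm X^{-2})/Z$. Each inactive node has weight at most $n^{-4}$ and $V_v(x)\le n/x_d^2$. A single pin contributes at least $1/(2nx_d^2)$ to $F$, so the inactive nodes account for at most a $2/n$ fraction of $F$. Hence
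$$F(x)=\big(1\pm O(X^{-2})\big)\frac XZ\,G(x),\qquad G(x):=\frac1X\sum_{v\text{ active}}V_v(x).\tag{5}$$
Let $\Phi(x)=G(x)+2|x|$. Optimizing over the scale of $x$ gives
$$\min_{x\ge0}\Phi(x)=3\Big(\min_{|x|=1}G(x)\Big)^{1/3}.\tag{6}$$

**(Locating the Minimizer)** A pin has $x_d^2\le P_v\le x_d^2(1+X^{-4})$. So the pins contribute $(1-O(X^{-4}))X^3/x_d^2$ to $G$. At $x=Xe_d$, the stems and tails contribute $O^*(1)$, and thus $\min\Phi\le3X+O^*(1)$. In view of the identity
$$\frac{X^3}{t^2}+2t=3X+\frac{(t-X)^2(2t+X)}{t^2},$$
every minimizer of $\Phi$ satisfies
$$\sum_{i<d}x_i=O^*(1),\qquad x_d=X\big(1\pm O^*(X^{-1/2})\big).\tag{7}$$

**(Comparing $\Phi$ with $\Psi$)** Let $x$ satisfy (7), and consider a gadget for $I=[i,j]$. The resistance to ground above its stem is at most $|p|/X^3=O(1/X)$. The resistance below its stem is $p[j+1,d]/N=f\pm O^*(X^{-1/2})$. So each stem node has
$$P_v=f+p(I)\pm O^*(X^{-1/2}).$$
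Each tail node has $P_v=p[j+1,d](1+O(1/N))=X^2(1\pm O^*(X^{-1/2}))$. Let $C=O^*(1)$ be the number of tail nodes divided by $X^3$. Summing over the active nodes,
$$\Phi(x)=\frac{X^3}{x_d^2}+2x_d+2x_0+2x_1+C+\Psi(x)\pm O^*(X^{-1/2}).$$

A minimizer of $\Psi$ has sum at most $\Psi(0)/2=O^*(1)$. Extending it by $x_0=x_1=0$ and $x_d=X$ gives a vector satisfying (7). Therefore
$$\min\Phi=3X+C+\min\Psi\pm O^*(X^{-1/2}).$$

Evaluating $F$ at a $(1+1/n)$-optimal split gives $\mathrm{OPT}$ to within a factor $1+O(X^{-4})$. By (5) and (6), this gives $\min\Phi$ to within $O(1/X)$. It thus gives $\min\Psi$ to within $O^*(X^{-1/2})\le1/M$, and Lemma 12 completes the proof. ∎

## C. Proof of the Greedy Lower Bound

**(The Instance)** Let $m=d-3$ and $N=(m-1)^2$. For each $\ell\in\{2,\dots,d-2\}$, attach to the root a path that descends to level $\ell-1$. Its last node has two children.

- The first is the *target* $v_\ell$. It has $N$ children, each beginning a path to level $d$.
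- The second begins a path to level $d-1$, whose last node has $N^2$ leaves.

For a large integer $K$, attach further subtrees to the root so that $|L_i|=K^{2i}$ for all $i$. This is possible because the number of missing nodes is positive and increasing in $i\ge1$.

Set $\tau=1$, and give each leaf below $v_\ell$ the count $K^{d-\ell}$. All $m$ targets then have the same weight $\bar w=N^{-2}K^{-2d}$. They have at most $mNd$ proper descendants in total, each of weight at most $N^2\bar w/K^2$ and each with a single leaf below it. Give all remaining leaves a count $C$, so that every other node has weight at most $C^{-2}$.

Let $k_u$ be the number of leaves below $u$. Choosing first $K=\mathrm{poly}(d)$ and then $C$ large enough, we ensure that
$$\sum_{u\text{ not a target}}w_uk_u^2\le\bar w/20.\tag{8}$$

By Lemma 1(a),
$$P_{v_\ell}(p)=p_\ell+p[\ell+1,d]/N+R^\uparrow.$$
Here $R^\uparrow$ is the parallel combination of $p[1,\ell-1]+\rho$ and $p[\ell,d-1]+p_d/N^2$, for some $\rho\in[0,p_0]$.

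**(Every Unit Goes to the Leaves)** We claim that
$$F(te_d+e_i)>F((t+1)e_d)\qquad\text{for all integers }t\ge1\text{ and all }i<d.\tag{9}$$
At $x=(t+1)e_d$, every target has $NP_{v_\ell}=(t+1)^2$. At $x=te_d+e_i$, there are three cases.

- If $i>\ell$, then $R^\uparrow=0$ and $NP_{v_\ell}=t^2+1\le t^2+t$.
- If $i<\ell$, then $R^\uparrow\le\min(1,t^2/N^2)\le t/N$, so $NP_{v_\ell}\le t^2+t$.
- If $i=\ell$, then $R^\uparrow=0$ and $NP_{v_\ell}=t^2+N$.

The last case applies to at most one target. Since $t^2+N\ge2t(m-1)$, we have
$$\frac1{t^2+t}-\frac1{(t+1)^2}=\frac1{t(t+1)^2},\qquad\frac1{(t+1)^2}-\frac1{t^2+N}\le\frac{m-1}{2t(t+1)^2}.$$
The targets therefore contribute at least
$$N\bar w\,\frac{m-1}{2t(t+1)^2}\ge\frac{\bar w}{8t^3}$$
to the difference between the two sides of (9).

Any other node $u$ has $P_u=t^2/k_u$ at $x=te_d$. By Lemma 1(b), adding $e_i$ raises $P_u$ by at most $2$, and so it lowers $V_u$ by at most $2k_u^2/t^4$. Adding $e_d$ does not raise $V_u$. By (8), these nodes contribute at least $-\bar w/(10t^4)$ to the difference. This proves (9).

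Fix $k$, and measure budgets in units of one phase. The starting vector tends to $0$ as $\gamma\to0$. The tree has sibling leaves, whose variance tends to infinity unless the first unit goes to level $d$. So the first unit goes there. The function $F$ is continuous wherever $x_d>0$. By (9), for small enough $\gamma$, the other $k-1$ units also go to level $d$. The value of $F$ at the greedy split thus tends to $F(e_d)\ge mN\bar w$.

**(A Better Split)** Take $x=(e_1+e_{d-1}+e_d)/3$. Every target has $R^\uparrow\ge1/18$, and every other node has $V_u\le9k_u$. By (8), $\mathrm{OPT}\le19m\bar w$. The ratio of tree errors therefore tends to a limit of at least $\sqrt{N/19}>(d-4)/5$. This proves Theorem 10. ∎

## D. Per-Node Budgeting

We prove Theorem 11. The variances $V_v$ and the objective $F$ are defined as before, with node $v$ measured at variance $\sigma^2/x_v^2$.

**(Discretization)** Multiply an optimal allocation by $(d+1)/\eta$, and replace each entry $t$ by $\lfloor t\rfloor+1$. The path sums are then at most $U=\lfloor(1+\eta)(d+1)/\eta\rfloor$. Up to a factor $(1+\eta)^2$, it thus suffices to minimize $F$ over positive integer allocations with path sums at most $U$, and then divide by $U$.

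Such allocations have $U^{-2}\le V_v\le1$. Normalize $W=1$, and add $w_{\min}:=\eta/(nU^2)$ to every weight. This changes $F$ by a factor of at most $1+\eta$.

**(Summaries)** A *piece* is a union of subtrees rooted at siblings. Let $y$ be its total count. We summarize an allocation on the piece by $(b,r,A,E)$, where:

- $b$ is the largest path sum inside the piece;
- $r$ is the BLUE variance of $y$, in units of $\sigma^2$, from the measurements inside the piece;
- for every allocation on the rest of the tree, $\sum_{u\in\text{piece}}w_uV_u=E+A\cdot V(y)$, where $V(y)$ is the BLUE variance of $y$ from all measurements.

A leaf $v$ has summary $(x_v,x_v^{-2},w_v,0)$. Placing a node $v$ on top of the piece formed by all its child subtrees gives
$$\big(b+x_v,\ (r^{-1}+x_v^2)^{-1},\ A+w_v,\ E\big).$$
Merging two sibling pieces gives $b=\max(b_1,b_2)$, $r=r_1+r_2$, and
$$A=\frac{A_1r_1^2+A_2r_2^2}{r^2},\qquad E=E_1+E_2+(A_1+A_2)\frac{r_1r_2}r.$$

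To verify the merge rule, note that BLUE variances equal posterior variances under Gaussian noise and a flat prior on the leaf counts. Measurements outside the merged piece depend on its leaves only through $y=y_1+y_2$. Given $y$ and all measurements, $y_j$ therefore has variance $r_1r_2/r$, and its mean is affine in $y$ with slope $r_j/r$. The law of total variance gives $V(y_j)=r_1r_2/r+(r_j/r)^2V(y)$, as required.

At most $2n$ of these operations build $T$, and at the end $F=E+Ar$.

**(Trimming)** We always have $U^{-2}\le r\le n$ and $A,E\le2$. For a piece consisting of subtrees with summaries $(b_j,r_j,A_j,E_j)$, we have $A=\sum_jA_j(r_j/r)^2\ge w_{\min}/n$. It follows that $E$ is either $0$ or at least $w_{\min}/(nU^2)$.

Let $\delta=\eta/(18n^2)$. At each operation, form all combinations of stored allocations and choices of $x_v$ that have $b\le U$. Keep one allocation, with its exact summary, for each value of
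$$\big(b,\ \lfloor\delta^{-1}\ln r\rfloor,\ \lfloor\delta^{-1}\ln A\rfloor,\ \lfloor\delta^{-1}\ln E\rfloor\big),$$
treating $E=0$ as a separate class. Each table has size $\mathrm{poly}(n,1/\eta)$.

Consider a piece built by operations nested to depth $j$. We claim that every feasible allocation on it has a stored counterpart with the same $b$, with $\ln r$ within $j\delta$, and with $\ln A$ and $\ln E$ within $4j^2\delta$ (or with both values of $E$ zero). We argue by induction on $j$. An operation does not increase the error in $\ln r$. It adds at most $4(j-1)\delta$ to the larger of the errors in $\ln A$ and $\ln E$. Trimming adds at most $\delta$ to each error. Since $4(j-1)^2+4(j-1)+1\le4j^2$, the claim follows.

At the root we have $j\le2n$. So the best stored value of $E+Ar$ is within a factor $e^{18n^2\delta}=e^\eta$ of the minimum. Dividing $\eta$ by a constant completes the proof. ∎
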